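# Tight Size-Independent Bounds on the Gain From Tracking Independent Fast Fading in Networks That Treat Interference as Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*—How much does a wireless network lose by allocating resources from average channel gains instead of tracking fast fading? We determine the worst-case loss up to constant factors, for arbitrary average gains, independent fading, and single-antenna receivers that treat interference as noise.

Consider any policy with full knowledge of Rayleigh fading. Suppose it gives link $l$ rate $r_l$ at average signal-to-noise ratio $\rho_l$, and let $B_l=1+\log(1+\rho_l)$. For every $\varepsilon\in(0,1/2]$, some time-sharing of fixed power vectors, blind to the fading, gives every link rate $\Omega((r_l-\varepsilon B_l)/\log(1/\varepsilon))$ with no more average power. The bound does not depend on the size or topology of the network. If peak power limits must also be kept, the factor becomes $\log^2(1/\varepsilon)/\log\log(1/\varepsilon)$. For every unit-mean fading law, we also determine the worst-case value, under peak limits, of knowing the cross gains in addition to the direct gains. All three factors are tight as $\varepsilon\to0$.

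Finally, when utilities are concave in log-rate, re-solving the joint congestion and power control problem in every Rayleigh state gains only a constant rate factor over one outage-constrained allocation with a fixed outage target.

*Index Terms*—Channel state information, cross-layer optimization, multiuser diversity, network utility maximization, outage probability, power control, Rayleigh fading.

## I. INTRODUCTION

A cross-layer protocol must choose the time-scale on which it reacts to the channel. Path loss and shadowing change slowly enough for a network to learn them. Multipath fading can change within milliseconds, and a network of $L$ links has $L^2$ fading gains.

Chiang [3] optimized source rates and link powers for a fixed channel state. Papandriopoulos, Dey and Evans [15] removed the high signal-to-interference ratio (SIR) approximation from that work. They also observed that repeating the optimization at the fading rate requires excessive message passing, and proposed allocating resources from average gains with a margin that controls outage. Their simulations show a large saving in updates and a loss in source rates. They give no bound on this loss.

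We bound it here, against the most capable competitor in the model. A controller that sees every gain can buffer traffic, wait for strong direct channels, and activate links whose mutual interference happens to be faded. It chooses among exponentially many active sets and a continuum of powers, so its advantage might be expected to grow with the network.

We show that the advantage is controlled by the rate that each link obtains. Assume independent Rayleigh fading, with interference treated as noise. Let a fading-aware policy achieve rates $r_l$ at average signal-to-noise ratios (SNRs) $\rho_l$. For every $\varepsilon\in(0,1/2]$ there is a fading-blind schedule, using no more average power on any link, with rates

$$r'_l\ \ge\ \frac{r_l-\varepsilon\,\bigl(1+\log(1+\rho_l)\bigr)}{C\log(1/\varepsilon)}\qquad\text{for all } l. \tag{1}$$

Here $C$ is an absolute constant. No geometry, symmetry or bound on the number of interferers is assumed. Because (1) holds on all links at once, it applies to multi-hop traffic and to any increasing utilities.

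The following table lists the factors that we obtain in the denominator of (1). Each is tight up to constants. The function $\kappa$ is defined in (5) from the lower tail of the fading law.

| Knowledge given up | Fading | Power limits kept | Factor |
|---|---|---|---|
| All instantaneous gains | Rayleigh | Average | $\log(1/\varepsilon)$ |
| All instantaneous gains | Rayleigh | Average and peak | $\log^2(1/\varepsilon)/\log\log(1/\varepsilon)$ |
| Cross gains only | Any unit-mean law | Average and peak | $\kappa(1/\varepsilon)$ |

For Rayleigh networks with all $\rho_l\ge1/L$, the additive term can be removed and $1/\varepsilon$ replaced by $L$. In particular, under average power limits, the largest gain from tracking the fading in any such network is $\Theta(\log L)$.

Our slow schedule runs the fast policy on a *simulated* channel and then switches off most of the selected links. The difficulty is that the fast policy relies on deep fades that the real channel will not reproduce. We show that a policy can rely on only a logarithmic number of them per active link, on average. The remaining deep fades can be paired with stronger interferers that the policy already tolerates.

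Section II gives the model, Section III defines the policies being compared, and Section IV reviews earlier work. Section V treats state-by-state optimization. Section VI studies the deep fades that a policy can select, and Section VII derives the upper bounds. Section VIII proves matching lower bounds, and Section IX concludes.

## II. SYSTEM MODEL

We adopt the model of [15]. Logarithms are natural, and rates are in nats per symbol. We write $E[X;\mathcal E]$ for the expectation of $X$ times the indicator of an event $\mathcal E$.

### A. Transport and Physical Layers

There are $L$ links. Source $s$ sends at rate $x_s$ along a route $L(s)$ and has an increasing utility $U_s$.

The power gain from transmitter $j$ to receiver $l$ is $F_{lj}G_{lj}$. The average gains $G_{lj}\ge0$ are fixed and arbitrary, with $G_{ll}>0$. They absorb spreading gains and any SIR gap. For a power vector $\mathbf P$ and noise power $\sigma^2>0$, the interference and link capacity are

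$$I_l(\mathbf P,\mathbf F)=\sum_{j\ne l}F_{lj}G_{lj}P_j,\qquad c_l(\mathbf P,\mathbf F)=\log\left(1+\frac{F_{ll}G_{ll}P_l}{\sigma^2+I_l(\mathbf P,\mathbf F)}\right). \tag{2}$$

The capacity is convex and decreasing in $I_l$. We also use repeatedly that

$$\log(1+ax)\ge a\log(1+x)\qquad(0\le a\le1,\ x\ge0). \tag{3}$$

### B. Fading Model

The $F_{lj}$ are independent and nonnegative, with unit mean. The *cross gains* $F_{lj}$, $j\ne l$, share a law

$$\Phi(t)=\Pr\{F_{lj}<t\}. \tag{4}$$

The *direct gains* $F_{ll}$ may have other laws, and may be constant. *Rayleigh fading* means that all $F_{lj}$, direct and cross, are exponential.

Unit mean implies $\Phi(1/2)<1$. For $z\ge2$ we may therefore define

$$\kappa(z)=\min\{k\in\mathbb Z:\ k\ge2,\ \Phi(1/k)^k\le1/z\}. \tag{5}$$

We have $\kappa(z)=O(\log z)$, and $\kappa(z^b)\le b\,\kappa(z)$ for positive integers $b$. As $z\to\infty$, the order of $\kappa(z)$ is:

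- $\log z$, if $\Pr\{F_{lj}=0\}>0$;
- $\log z/\log\log z$, for Rayleigh, Rician and Nakagami fading;
- $\log z/(\log\log z)^2$, for log-normal fading;
- $1$, if the fading is bounded away from zero.

### C. Rate-Outage Probability

The average SIR of link $l$ is

$$\overline{\mathrm{SIR}}_l(\mathbf P)=\frac{G_{ll}P_l}{\sigma^2+\sum_{j\ne l}G_{lj}P_j}.$$

Fix $\mathbf P$, and let an active link $l$ transmit at the fixed rate $\log(1+M\,\overline{\mathrm{SIR}}_l(\mathbf P))$, with margin $M\in(0,1]$. Under Rayleigh fading, Jensen's inequality shows that it succeeds with probability

$$E\exp\left(-M\frac{\sigma^2+I_l}{\sigma^2+EI_l}\right)\ge e^{-M}. \tag{6}$$

This is the outage bound used in [15]; see also [9].

## III. CROSS-LAYER DESIGN PROBLEMS

### A. Three Levels of Channel Knowledge

A *policy* is a random power vector $\mathbf P$, jointly distributed with $\mathbf F$, that meets given average power budgets $EP_l\le p_l<\infty$. Its rates are $r_l=Ec_l(\mathbf P,\mathbf F)$. When peak limits are also imposed, we assume without loss of generality that the limit on link $l$ is at least $p_l$. We put

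$$\rho_l=G_{ll}p_l/\sigma^2,\qquad B_l=1+\log(1+\rho_l).$$

1) A *fast* policy may depend on $\mathbf F$ in any way. This covers controllers with queues, memory or knowledge of future fading: observing such a controller in a uniformly random slot gives a policy with the same average rates and powers.

2) A *direct* policy may depend on all the direct gains and on independent randomness, but not on the cross gains.

3) A *slow* policy is independent of $\mathbf F$. It is a time-sharing of fixed power vectors.

For each class, the design problem is

$$\max\ \sum_sU_s(x_s)-\omega\sum_lEP_l\qquad\text{s.t.}\quad\sum_{s:\,l\in L(s)}x_s\le r_l\ \ \forall l, \tag{7}$$

where $\omega\ge0$ is the price of power.

### B. Outage-Based Operation

The *nominal rate* of a slow policy is

$$\bar r_l=E\log(1+\overline{\mathrm{SIR}}_l(\mathbf P)).$$

It is the rate that the policy would have without fading. Under Rayleigh fading, (3) and (6) show that fixed-rate transmission with margin $M$ delivers goodput at least $Me^{-M}\bar r_l$. In particular $r_l\ge\bar r_l/e$.

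We state our guarantees for $\bar r_l$ and our lower bounds on the loss for $r_l$. Both therefore apply whether the slow policy codes over the fading or accepts outages.

## IV. PRIOR TREATMENT: SPECIAL NETWORKS AND UNKNOWN REALIZATIONS

Multiuser diversity in a single cell is well understood [10], [18]. For general networks, Neely, Modiano and Rohrs [13] characterize and attain the fast capacity region, without comparing it with the slow one.

Quantitative results for interfering links concern particular ensembles. Gowaikar, Hochwald and Hassibi [6] study identically distributed connections. For identically distributed Rayleigh links with on–off powers, Ebrahimi, Maddah-Ali and Khandani [5] show that total throughput scales as $\log L$. Xue, Xie and Kumar [19] bound the transport capacity of geometric fading networks with strong attenuation and separated nodes.

Dams, Hoefer and Kesselheim [4] relate scheduling under Rayleigh fading to the nonfading model within a factor $O(\log^*L)$. Their scheduler does not see the realization. Halldórsson and Tonoyan [7] obtain a constant-factor comparison for temporal fading. They also bound the effect of known random shadowing on the number of simultaneously feasible links under geometric path loss. We know of no earlier tight comparison of the fast and slow rate regions for arbitrary average gains and continuous powers.

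The closest mathematical precedent concerns random subgraphs. Deleting each edge of a graph with probability $1/2$ typically reduces the chromatic number by a factor at most logarithmic in the number of vertices [1]. Mohar and Wu [11] show that the fractional chromatic number $\chi_f$ typically falls by a factor $O(\log\chi_f)$, whatever the size of the graph. We borrow two ideas from this work: a set chosen after random deletions must have been sparse before them, and vertices should be examined in order of weight. Interference is additive and depends on the chosen powers, so there is no fixed conflict graph in our problem. Section VI constructs a substitute.

## V. SNAPSHOT POLICIES GAIN ONLY A CONSTANT

We first compare the two formulations of [15]. The *snapshot* formulation allows no buffering across fading states. In state $\mathbf F$ its value is

$$V(\mathbf F)=\sup_{\mathbf x,\mathbf P>0}\Big\{\sum_sU_s(x_s)-\omega\sum_lP_l:\ \sum_{s:\,l\in L(s)}x_s\le c_l(\mathbf P,\mathbf F)\ \ \forall l\Big\},$$

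where every link is assumed to carry a source. The *outage* formulation uses a single allocation and replaces $c_l$ by $\log(1+M\,\overline{\mathrm{SIR}}_l(\mathbf P))$. Let $\mathbf 1$ denote the state in which all $F_{lj}=1$.

*Result 1:* Assume Rayleigh fading, and let every $U_s(e^y)$ be concave in $y$. Then $EV(\mathbf F)\le V(\mathbf 1)$. Moreover, if $(\mathbf x,\mathbf P)$ is feasible in state $\mathbf 1$, then $(M\mathbf x,\mathbf P)$ is feasible for the outage formulation.

*Proof:* The function $\log\log(1+e^y)$ is concave and increasing [15, Result 2]. The logarithm of the SIR in (2) is affine minus log-sum-exp in $(\log\mathbf P,\log\mathbf F)$. Hence $\log c_l$ is jointly concave in these variables. The problem is thus jointly convex in $(\log\mathbf x,\log\mathbf P,\log\mathbf F)$, and $V$ is concave in $\log\mathbf F$.

Jensen's inequality gives $EV(\mathbf F)\le V(g\mathbf 1)$, where $g=\exp(E\log F_{11})\in(0,1)$. State $g\mathbf 1$ is equivalent to state $\mathbf 1$ with the larger noise $\sigma^2/g$, so $V(g\mathbf 1)\le V(\mathbf 1)$. The last claim follows from (3). ■

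For these utilities, one outage-constrained allocation therefore matches perfect snapshot tracking up to the factor $M$ in source rates. A general fast policy can do better by serving each link only in selected states. The rest of the paper treats such policies.

## VI. PROPERTIES OF SELECTED FADES

Fix a fast policy $(\mathbf F,\mathbf P)$ and $\varepsilon\in(0,1/2]$. Put $n=\lceil10/\varepsilon\rceil$, so that $20\le n\le\varepsilon^{-5}$.

Set $f=2\log n$ under Rayleigh fading and $f=n^2$ otherwise. In both cases $1\le f\le n^2$ and $\Pr\{F_{ll}>f\}\le n^{-2}$.

### A. Reducing a Policy to Frequent Types

*Lemma 1:* There are nonnegative vectors $\mathbf Q$ and $\mathbf v$, functions of $(\mathbf F,\mathbf P)$, such that for every $l$:

(a) $Q_l\le P_l$ and $v_l\le c_l(\mathbf Q,\mathbf F)$;

(b) $Ev_l\ge r_l-\varepsilon B_l$;

(c) $F_{ll}\le f$ whenever $Q_l>0$;

(d) each value taken by $(Q_l,v_l)$ with $Q_l>0$ has probability at least $n^{-6}$.

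*Proof:* Write $u_l=G_{ll}P_l/\sigma^2$ and $c_l=c_l(\mathbf P,\mathbf F)$. Then $c_l\le\log(1+F_{ll})+\log(1+u_l)$. For an event $\mathcal E$ of probability $\pi>0$, Jensen's inequality gives

$$\begin{aligned}E[c_l;\mathcal E]&\le\pi\log(1+1/\pi)+\pi\log(1+\rho_l/\pi)\\&\le2\pi\log(1+1/\pi)+\pi\log(1+\rho_l)\le2\sqrt\pi\,B_l,\end{aligned} \tag{8}$$

where the last step uses $\log(1+x)\le\sqrt x$. The first line with $\pi=1$ also shows that $r_l\le B_l$.

To *silence* link $l$ is to set $Q_l=v_l=0$. Silence it when $F_{ll}>f$ or $u_l>n^2(1+\rho_l)$. This has probability at most $2n^{-2}$, so by (8) it costs at most $3B_l/n$ in mean rate. Silence it also when $u_l<1/n$. There $c_l\le F_{ll}/n$, so the cost is at most $B_l/n$.

Otherwise, obtain $Q_l$ by rounding $\log u_l$ down to the grid $\{-\log n+iB_l/n:\ i=0,1,\dots\}$. Obtain $v_l$ by rounding $\max(0,c_l-B_l/n)$ down to a multiple of $B_l/n$. The signal of link $l$ falls by a factor at most $e^{B_l/n}$, and its interference does not rise. Hence (a) holds, and $v_l\ge c_l-2B_l/n$.

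In these states $\log u_l$ lies in an interval of length at most $(3\log n+1)B_l$, and $c_l\le(4\log n+1)B_l$. Since $n(4\log n+1)+1\le n^2$ for $n\ge20$, the pair $(Q_l,v_l)$ takes at most $n^4$ values with $Q_l>0$.

Finally, silence link $l$ whenever its pair has probability below $n^{-6}$. This has total probability at most $n^{-2}$ and costs at most $2B_l/n$. It preserves (a) and leaves the pairs of other links unchanged. The total cost is at most $8B_l/n\le\varepsilon B_l$. ■

The grid becomes coarser as $B_l$ grows. This keeps the SNR out of our multiplicative factors.

Call link $l$ *active* if $Q_l>0$. Its *type* is then $\tau=(l,Q_l,v_l)$. There are finitely many types, and each occurs with a probability $q_\tau\ge n^{-6}$. A *configuration* is a set of types containing at most one for each link. It specifies a set of links and their powers.

### B. The Excess of Deep Fades

Fix $t\in(0,1/2]$. Call an ordered pair $(l,j)$ of distinct links *deep* if $F_{lj}<t$, and *ordinary* otherwise. Let $m$ be the least positive integer with

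$$\Phi(1/2)^{1/2}+\Phi(1/2)^{m/2}\le1. \tag{9}$$

For Rayleigh fading, $m=3$. Until Lemma 5, assume $\Phi(t)>0$ and put $\lambda=\frac14\log(1/\Phi(t))$.

Let $l$ be a link of a configuration $\mathcal A$. *Row $l$* lists the pairs $(l,j)$, over the other links $j$ of $\mathcal A$, in nonincreasing order of the mean interference $G_{lj}Q_j$. Ties are broken by index. Define

$$X_l(\mathcal A,\mathbf F)=\max_{\text{prefixes of row } l}\bigl(\#\text{deep}-m\cdot\#\text{ordinary}\bigr),\qquad Y(\mathcal A,\mathbf F)=\sum_lX_l(\mathcal A,\mathbf F).$$

The empty prefix is allowed, so $X_l\ge0$. The sum runs over the links of $\mathcal A$.

*Lemma 2:* For every fixed configuration, $Ee^{\lambda Y(\mathcal A,\mathbf F)}\le2^{|\mathcal A|}$.

*Proof:* Put $\phi=\Phi(t)$ and $\theta=\phi^{-1/2}$. Along a row, the quantity being maximized is a random walk $W$ with steps $+1$, of probability $\phi$, and $-m$. By (9),

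$$\phi\theta+(1-\phi)\theta^{-m}\le\phi^{1/2}+\phi^{m/2}\le1.$$

Thus $\theta^W$ is a nonnegative supermartingale starting at $1$. Since $\theta=e^{2\lambda}$, the maximal inequality gives $\Pr\{e^{\lambda X_l}\ge y\}\le y^{-2}$ for $y\ge1$. Hence $Ee^{\lambda X_l}\le2$. Different rows are independent. ■

The policy chooses its configuration after seeing $\mathbf F$. The next lemma charges for that choice, in the manner of information bounds on selection bias [16]. Put

$$h=\frac{7\log n}{\lambda}=\frac{28\log n}{\log(1/\Phi(t))}.$$

*Lemma 3:* Let $\mathcal T$ be a fixed set of types, and let $\mathcal A_{\mathcal T}$ be the random configuration of those types in $\mathcal T$ that occur. Then

$$EY(\mathcal A_{\mathcal T},\mathbf F)\le h\sum_{\tau\in\mathcal T}q_\tau.$$

*Proof:* Summing over all configurations $\mathcal A\subseteq\mathcal T$, let

$$Z=\sum_{\mathcal A}e^{\lambda Y(\mathcal A,\mathbf F)}\prod_{\tau\in\mathcal A}\frac{q_\tau}2.$$

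Lemma 2 gives $EZ\le\prod_{\tau\in\mathcal T}(1+q_\tau)$, so $E\log Z\le\sum_{\tau\in\mathcal T}q_\tau$. Keeping only the term $\mathcal A=\mathcal A_{\mathcal T}$ shows that

$$\lambda Y(\mathcal A_{\mathcal T},\mathbf F)\le\log Z+\sum_{\tau\in\mathcal A_{\mathcal T}}\log\frac2{q_\tau}.$$

The right side has expectation at most $\sum_{\tau\in\mathcal T}q_\tau\log(2e/q_\tau)$. Finally, $2e/q_\tau\le n^7$. ■

### C. Assigning Each Deep Fade

Lemma 3 controls only totals. One receiver may have a large excess because many other links were chosen to protect it. We must pass that excess on to those links.

Consider the configuration of all active links in a given state. A *resolution* treats each deep pair $(l,j)$ in one of two ways:

- It *covers* the pair by an ordinary pair that comes earlier in row $l$. Each ordinary pair may cover at most $m$ deep pairs.
- It *charges* the pair to one of its endpoints, $l$ or $j$.

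Let $d_l$ be the number of pairs charged to $l$. A covered pair has no more mean interference than the pair covering it, and an ordinary pair has $F_{lj}\ge t$. Every resolution therefore satisfies, for each active $l$,

$$\sum_{j:\ (l,j)\text{ not charged}}G_{lj}Q_j\ \le\ (1+m)\sum_{j:\ (l,j)\text{ ordinary}}G_{lj}Q_j\ \le\ \frac{1+m}{t}\,I_l(\mathbf Q,\mathbf F). \tag{10}$$

*Lemma 4:* There is a randomized rule for choosing a resolution such that, for every type $\tau$ of every link $l$,

$$E[d_l\mid\tau\text{ occurs}]\le h.$$

*Proof:* The available resolutions depend only on the configuration and on which pairs are deep. These data take finitely many values. The vectors $(E[d_l;\tau\text{ occurs}])_\tau$ produced by randomized rules based on them thus form a polytope.

We must show that this polytope meets $\{\mathbf y:\ y_\tau\le hq_\tau\ \forall\tau\}$. By the separation theorem, it suffices to find, for each choice of weights $w_\tau\ge0$, a rule with

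$$E\sum_{l\text{ active}}w_ld_l\le h\sum_\tau w_\tau q_\tau. \tag{11}$$

Here $w_l$ denotes the weight of the current type of link $l$.

Give the deep pair $(l,j)$ the weight $\min(w_l,w_j)$, and give each ordinary pair $m$ slots. A set of deep pairs in a row can be covered exactly when it can be matched to earlier slots in that row. Such sets are the independent sets of a transversal matroid [14].

In each row, run the matroid greedy algorithm in nonincreasing order of weight, and cover the pairs that it selects. Charge every other deep pair to an endpoint of least weight. For each $z\ge0$, the greedy algorithm covers as many pairs of weight greater than $z$ as any covering can.

Let $\mathcal T_z=\{\tau:w_\tau>z\}$. The deep pairs of weight greater than $z$ are exactly the deep pairs of the configuration $\mathcal A_{\mathcal T_z}$. Its rows are subsequences of the full rows.

Scan row $l$ of $\mathcal A_{\mathcal T_z}$ in order, covering a deep pair whenever an earlier slot is free. By induction, the number of uncovered pairs equals the running maximum of the walk $W$, and the number of free slots equals that maximum minus $W$. The scan thus leaves $X_l(\mathcal A_{\mathcal T_z},\mathbf F)$ pairs uncovered.

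Consequently the greedy rule charges at most $Y(\mathcal A_{\mathcal T_z},\mathbf F)$ pairs of weight greater than $z$. Integrating over $z$ gives

$$\sum_{l\text{ active}}w_ld_l\le\int_0^\infty Y(\mathcal A_{\mathcal T_z},\mathbf F)\,dz.$$

Each $\mathcal T_z$ is a fixed set of types. Taking expectations and applying Lemma 3 proves (11). ■

## VII. DISPOSING OF INSTANTANEOUS CHANNEL KNOWLEDGE

### A. Thinning the Active Set

We remove the charged pairs by random sampling followed by conflict resolution, a standard step in wireless scheduling algorithms; see, for example, [8].

*Lemma 5:* Let $t\in(0,1/2]$, and let the positive integer $k$ satisfy

$$\Phi(t)^k\le n^{-56}. \tag{12}$$

From $(\mathbf F,\mathbf P)$ and independent randomness, one can generate a resolution and a vector $\mathbf R$ with $R_l\in\{0,Q_l\}$ and $ER_l\le p_l/(2k)$ that have the following properties. Let $\mathcal H$ consist of $(\mathbf F,\mathbf P)$ and the resolution, and let $\mathcal E_l=\{Q_l>0,\ d_l\le k\}$. Then

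$$E[v_l;\mathcal E_l,\ R_l>0]\ge\frac{r_l-\varepsilon B_l}{8k}, \tag{13}$$

and on $\mathcal E_l$,

$$E\Big[\sum_{j\ne l}G_{lj}R_j\ \Big|\ \mathcal H,\ R_l>0\Big]\le\frac{1+m}{2kt}\,I_l(\mathbf Q,\mathbf F). \tag{14}$$

*Proof:* If $\Phi(t)=0$, there are almost surely no deep pairs, and all $d_l=0$. Otherwise use the rule of Lemma 4. Condition (12) says that $k\ge2h$, so Markov's inequality gives $\Pr\{d_l\le k\mid\tau\text{ occurs}\}\ge1/2$. A type determines $v_l$. In both cases, therefore, $E[v_l;\mathcal E_l]\ge Ev_l/2$.

Mark each active link independently with probability $1/(2k)$. *Keep* link $l$ if it is marked and no pair charged to $l$ has its other endpoint marked. Put $R_l=Q_l$ for kept links and $R_l=0$ otherwise. Clearly $ER_l\le p_l/(2k)$.

On $\mathcal E_l$, link $l$ is kept with conditional probability at least

$$\frac1{2k}\Big(1-\frac{k}{2k}\Big)=\frac1{4k}.$$

With Lemma 1(b), this proves (13).

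Given $\mathcal H$ and that $l$ is kept, any other link is marked with probability at most $1/(2k)$. No charged pair has both endpoints kept. Hence (14) follows from (10). ■

### B. Slow Policies Under Average Power Limits

From now on, $(\mathbf F,\mathbf P)$ is a sample simulated by the controller. The real channel is denoted by $\mathbf F^\star$.

*Theorem 1:* Assume Rayleigh fading. For every network, every fast policy and every $\varepsilon\in(0,1/2]$, there is a slow policy within the same average power budgets such that

$$\bar r'_l\ \ge\ \frac{r_l-\varepsilon B_l}{8\,\bigl\lceil64\log\lceil10/\varepsilon\rceil\bigr\rceil}\qquad\text{for all } l.$$

*Proof:* Take $t=1/2$ and $k=\lceil64\log n\rceil$. Since $\Phi(1/2)=1-e^{-1/2}<e^{-7/8}$, condition (12) holds.

Generate $(\mathbf F,\mathbf P)$ and $\mathbf R$ independently of $\mathbf F^\star$, and transmit with $\mathbf P'=2k\mathbf R$. This policy is slow, and $EP'_l\le p_l$.

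Condition on $\mathcal H$ and $R_l>0$, on the event $\mathcal E_l$. By (14) with $m=3$, the expectation of $\sum_{j\ne l}G_{lj}P'_j$ is at most $8I_l(\mathbf Q,\mathbf F)$. By Jensen's inequality, the expected nominal rate is at least

$$\log\left(1+\frac{2k\,G_{ll}Q_l}{\sigma^2+8I_l(\mathbf Q,\mathbf F)}\right)\ge\log\left(1+\frac{(k/4)\,G_{ll}Q_l}{\sigma^2+I_l(\mathbf Q,\mathbf F)}\right).$$

Lemma 1(c) gives $F_{ll}\le2\log n\le k/4$, so this is at least $c_l(\mathbf Q,\mathbf F)\ge v_l$. Now apply (13). ■

A single thinning step both separates the charged pairs and lowers the interference enough to replace the strong direct gains. This is why the two opportunistic gains do not multiply. The vector $\mathbf P'$ takes finitely many values. By Carathéodory's theorem, $2L+1$ of them suffice to reproduce its nominal rates and average powers.

### C. Cross Gains and Peak Limits

*Theorem 2:* Allow any unit-mean fading laws as in Section II-B. For every network, every fast policy and every $\varepsilon\in(0,1/2]$, there is a direct policy with

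$$r'_l\ \ge\ \frac{r_l-\varepsilon B_l}{2240\,m\,\kappa(1/\varepsilon)}\qquad\text{for all } l.$$

It meets the same average power budgets and any peak limits met by the fast policy. The integer $m$, defined in (9), depends only on $\Phi(1/2)$.

*Proof:* Write $\kappa=\kappa(1/\varepsilon)$, and take $t=1/\kappa$ and $k=280m\kappa$. Then $\Phi(t)^k\le\varepsilon^{280}\le n^{-56}$, and $(1+m)/(2kt)\le1$.

Form $\mathbf F$ from the real direct gains and freshly simulated cross gains. It has the correct law. Draw $\mathbf P$ from the conditional law of the fast policy given $\mathbf F$, and transmit with $\mathbf P'=\mathbf R\le\mathbf P$. This is a direct policy that meets the power limits.

The real cross gains have unit mean and are independent of $(\mathcal H,\mathbf R)$. On $\mathcal E_l$, (14) and Jensen's inequality therefore give

$$E[c_l(\mathbf R,\mathbf F^\star)\mid\mathcal H,\ R_l>0]\ge\log\left(1+\frac{F_{ll}G_{ll}Q_l}{\sigma^2+I_l(\mathbf Q,\mathbf F)}\right)\ge v_l.$$

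Apply (13). ■

*Theorem 3:* Assume Rayleigh fading. For every network, every fast policy and every $\varepsilon\in(0,1/2]$, there is a slow policy with

$$\bar r'_l\ \ge\ \frac{r_l-\varepsilon B_l}{C\,\kappa(1/\varepsilon)\log(1/\varepsilon)}\qquad\text{for all } l,$$

where $C$ is absolute. It meets the same average power budgets and any peak limits met by the fast policy.

*Proof:* Use the $t$ and $k$ of Theorem 2, simulate all of $\mathbf F$ independently of $\mathbf F^\star$, and transmit with $\mathbf R$. On $\mathcal E_l$, given $\mathcal H$ and $R_l>0$, the expected nominal rate is at least

$$\log\left(1+\frac{G_{ll}Q_l}{\sigma^2+I_l(\mathbf Q,\mathbf F)}\right)\ge\frac{v_l}f,$$

by Lemma 1(a), (c) and (3). Here $f=2\log n\le10\log(1/\varepsilon)$. Apply (13). ■

*Remark:* Theorems 1 and 3 use independence only in Lemma 2, and the sum $Z$ in Lemma 3 may be restricted to configurations that actually occur. It is thus enough that the cross gains be independent within each set of links that can be active together. This covers reciprocal Rayleigh fading that is independent across unordered node pairs, provided each node takes part in at most one active link. The slow policy keeps this restriction, since it only switches links off.

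### D. Purely Multiplicative Bounds

The *interference graph* joins distinct links $l$ and $j$ if $G_{lj}>0$ or $G_{jl}>0$. It can always be colored with $L$ colors.

*Corollary 1:* Assume Rayleigh fading. Let $D\ge3$ be an integer such that the interference graph is $D$-colorable and all $\rho_l\ge1/D$. For every fast rate vector $\mathbf r$, rates at least $\mathbf r/\Gamma$ are achievable:

(a) by a slow policy under average limits, with $\Gamma=O(\log D)$;

(b) by a slow policy under average and peak limits, with $\Gamma=O(\log^2D/\log\log D)$;

(c) by a direct policy under average and peak limits, with $\Gamma=O(\log D/\log\log D)$.

*Proof:* Put $\varepsilon=D^{-2}$. Activate the color classes in turn at powers $p_l$. By (3), the nominal rate of link $l$ is

$$\frac{\log(1+\rho_l)}D\ge\varepsilon\log(1+D\rho_l)\ge\varepsilon\max\{\log2,\log(1+\rho_l)\}\ge\frac{\varepsilon B_l}3.$$

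Use this schedule half of the time, and the policy of Theorem 1, 3 or 2, respectively, for the other half. The first half compensates for the additive term. Passing from nominal to actual rates costs at most a factor $e$. ■

Apply (a) with $p_l=EP_l$. Any source rates feasible in (7) under the fast policy remain feasible under a slow policy after division by $\Gamma$, on the same routes and at no greater power cost. For the TCP Vegas utilities $U_s=a_s\log x_s$, the loss in (7) is at most $(\log\log D+O(1))\sum_sa_s$.

The SNR condition in (a) is needed. An isolated link with small $\rho$ can transmit only when $F_{11}>\frac12\log(1/\rho)$, and obtains rate $\Omega(\rho\log(1/\rho))$. Every slow rate on that link is at most $\rho$.

The loss on each link can also be bounded by that link's own rate and SNR.

*Corollary 2:* Assume Rayleigh fading. For a fast policy with positive rates, put $\Lambda_l=2+\log(B_l/r_l)$. One slow policy within the same average power budgets achieves

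$$\bar r'_l\ge\frac{r_l}{C\,\Lambda_l\log^2\Lambda_l}\qquad\text{for all } l,$$

where $C$ is absolute.

*Proof:* For each $i\ge1$, use the policy of Theorem 1 with $\varepsilon_i=\exp(-2^i)$ for a fraction $1/(i(i+1))$ of the time. Since $r_l\le B_l$, we have $\Lambda_l\ge2$. For link $l$, take the least $i$ with $2^i\ge\Lambda_l$. Then $\varepsilon_iB_l\le r_l/2$, $\log(1/\varepsilon_i)<2\Lambda_l$ and $i=O(\log\Lambda_l)$. The $i$th policy alone supplies the stated rate. ■

## VIII. MATCHING LOWER BOUNDS

All networks in this section have $\sigma^2=1$ and $p_l=1$.

*Theorem 4:* For all sufficiently large $L$, there are $L$-link networks with $1/\log L\le\rho_l\le1$, and fast policies giving every link the same rate $r=\Omega(1/L)$, as follows.

(a) Under Rayleigh fading and average limits, every slow policy has $\min_lr'_l=O(r/\log L)$.

(b) For any fixed cross-gain law, with $F_{ll}\equiv1$ and unit peak limits, every direct policy has $\min_lr'_l=O(r/\kappa(L))$. The constants may depend on the law.

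(c) Under Rayleigh fading and unit peak limits, every direct policy has $\min_lr'_l=O(r/\kappa(L))$, and every slow policy has $\min_lr'_l=O(r/(\kappa(L)\log L))$.

*Proof of (a):* Take a CDMA network with $G_{ll}=1$ and $G_{lj}=1/N$ for $j\ne l$, where $N=\lceil\log L\rceil$.

The fast policy uses threshold activation, as in [5]. Link $l$ transmits at unit power when $F_{ll}>\frac12\log L$, which has probability $L^{-1/2}$. Its interference is independent of $F_{ll}$ and has mean at most $\sqrt L/N$. For large $L$, Jensen's inequality gives

$$r\ge\frac1{\sqrt L}\log\left(1+\frac{N\log L}{4\sqrt L}\right)\ge\frac{N\log L}{8L}.$$

Now fix any power vector, ordered so that $P_1\ge P_2\ge\cdots$. Links 1 and 2 each have rate at most $\log(1+\sum_jP_j)$. Put $T=\sum_{j\ge3}P_j$. If $T=0$, the other links have rate zero, so suppose $T>0$.

For $l\ge3$, assign the powers $P_j$, $j\ne l$, alternately to two groups in decreasing order. Each group has total at least $(P_2+T-P_l)/2\ge T/2$. Hence

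$$E\frac1{\sum_{j\ne l}F_{lj}P_j}=\int_0^\infty\prod_{j\ne l}\frac1{1+yP_j}\,dy\le\int_0^\infty\frac{dy}{(1+yT/2)^2}=\frac2T.$$

Using $\log(1+x)\le x$, link $l$ has rate at most $2NP_l/T$. Summing and then averaging over a slow policy gives

$$\sum_lr'_l\le2N+2\log(1+L)\le5N$$

for large $L$. Thus $\min_lr'_l\le40r/\log L$.

*Proof of (b) and (c):* Take $G_{lj}=1$ for $j\ne l$ and $G_{ll}=\rho$, where $\rho=1$ in (b) and $\rho=1/\log L$ in (c). Call a link *eligible* if $\rho F_{ll}\ge1/2$. This has probability at least $L^{-1/2}$.

Put $k=\kappa(L)-1$ and $b=\lceil k/8\rceil$. The fast policy forms $b$ disjoint groups of $\lfloor L/b\rfloor$ links. From each group in turn it picks an eligible link whose cross gains, to and from all links already picked, are below $1/k$.

If $b>1$, the minimality of $\kappa(L)$ gives $\Phi(1/k)^k>1/L$, and so $\Phi(1/k)^{2(b-1)}\ge L^{-1/4}$. If $b=1$, there is no condition on cross gains. Each stage examines gains not examined before, so its candidates qualify independently, each with probability at least $L^{-3/4}$. The procedure fails with probability at most $b\exp(-L^{-3/4}\lfloor L/b\rfloor)$. Since $b=O(\log L)$, this is below $1/2$ for large $L$.

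On success, the chosen links transmit at unit power. Each has signal at least $1/2$ and interference at most $(b-1)/k\le1/8$, so its capacity exceeds $1/3$. Permuting the link labels at random equalizes the rates, and

$$r\ge\frac b{6L}\ge\frac{\kappa(L)}{96L}. \tag{15}$$

Now fix $\mathbf P\in[0,1]^L$, and put $T=\sum_jP_j$ and $a=E\min(F_{12},1)>0$. Suppose $T\ge2$. The variable

$$J_l=\sum_{j\ne l}\min(F_{lj},1)P_j\le I_l$$

has mean $\mu_l\ge aT/2$ and variance at most $\mu_l$. Chebyshev's inequality gives $\Pr\{J_l<\mu_l/2\}\le4/\mu_l$, so $E[1/(1+I_l)]\le6/\mu_l$. Therefore

$$\sum_lP_l\,E\frac1{1+I_l}\le\frac{12}a.$$

This bound also holds trivially when $T<2$.

Using $\log(1+x)\le x$, every slow policy has total rate at most $12\rho/a$. Conditioning on the direct gains shows that every direct policy has total rate at most $(12\rho/a)\,E\max_lF_{ll}$. The latter is $O(1)$ in both cases, since $E\max_lF_{ll}\le1+\log L$ in (c). Comparison with (15) completes the proof. ■

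Taking $D=L$ shows that all three factors in Corollary 1 are tight. For small $\varepsilon$, take $L=\lfloor\varepsilon^{-1/2}\rfloor$. Then $\varepsilon B_l\le r/2$, $\log(1/\varepsilon)\le3\log L$ and $\kappa(1/\varepsilon)\le3\kappa(L)$. The factors in Theorems 1–3 are therefore tight up to constants as $\varepsilon\to0$. For Theorem 2 this holds for every cross-gain law.

## IX. CONCLUSION

We have determined the order of the worst-case gain from tracking independent fast fading when interference is treated as noise. Under Rayleigh fading and average power limits, the gain is $O(\log(1/\varepsilon))$ up to an additive $\varepsilon B_l$ on each link, however large the network. Completely symmetric networks already attain this order, and also the orders for peak limits and for cross-gain knowledge.

Our constants are large and have not been optimized, so the bounds describe scaling and are not design margins. Outside Result 1, the slow policy may need a schedule, and we give no efficient method for finding the best one. The receiver model also matters: ergodic interference alignment [12] codes across matched fading states and is not covered.
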